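\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbf D}
\newcommand{\J}{\mathbf J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\hu}{\hat u}
\newcommand{\uM}{u^{\mathrm{MAP}}}
\newcommand{\uG}{u^{\mathcal G}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\begin{center}
{\Large\bf Dimension Free Smoothing and Filtering for\\ Sparsely Observed Chaotic Systems}
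\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study a deterministic polynomial system on a lattice, observed at sparse locations over a fixed window, with time step $h$ and Gaussian noise of variance $\sigma_Z^2$. The existing justification of 4D-Var requires $\eps=\sigma_Z\sqrt h$ to vanish as the dimension grows. We remove this requirement under the assumption that nearby sensors determine almost every local state. Below a noise level that does not depend on the dimension, the smoother is nearly Gaussian at most sites. At those sites the global MAP estimator agrees with the posterior mean up to $o(\eps)$, and it is found in time linear in the dimension. The whole smoother, including any non-Gaussian parts, can be sampled in polynomial time. For the Lorenz 96 model we prove that the assumption holds for every periodic network of sensors, however sparse. We also find the sharp price of sparsity. With stations of three adjacent coordinates placed $L$ apart, and $\eps=L^{-\beta L}$ with $L$ large, the state can be recovered if $\beta>1/3$ and cannot if $\beta<1/3$, whatever the dimension.
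\end{abstract}

\section{Introduction}

Data assimilation infers the state of a large dynamical system from noisy measurements of a small part of it. When the dynamics are deterministic, the only unknown is the initial condition. Its posterior law is the smoother, and the image of this law at the end of the observation window is the filter. The 4D-Var method \cite{LT} estimates the state by the maximum-a-posteriori (MAP) point of the smoother.

Paulin, Jasra, Crisan and Beskos \cite{PJCB} justified this method for quadratic systems. They proved that as the noise tends to zero, the smoother becomes Gaussian, the MAP estimator becomes as accurate as the posterior mean, and Newton's method finds it. The noise level that they need deteriorates with the dimension $d$. Their Lorenz 96 experiment with a million variables used a window of length $10^{-5}$ and noise below $10^{-6}$. Their experiment with three observed coordinates out of 60 needed noise below $10^{-120}$. This raises two questions. Does a single noise level work in all dimensions? And how sparse can the sensors be?

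We address both questions for systems with local interactions. Let $\Lambda=(\Z/N\Z)^D$, with sup-distance $|x-y|$, and consider
\begin{equation}\label{ode}
\frac{du_x}{dt}=\mathbf P\big((u_{x+y})_{|y|\le1}\big),\qquad u_x\in\R^p,\quad x\in\Lambda,
\end{equation}
where $\mathbf P$ is a polynomial map. The dimension is $d=pN^D$. Periodic systems of finite range take this form after grouping sites. We write $\Psi_t$ for the flow and $\D^iv$ for the $i$th derivative of $\Psi_t(v)$ at $t=0$. The initial condition $u$ lies in $\Omega=[-R,R]^d$, and we assume that
\begin{equation}\label{bounded}
\sup_N\ \sup_{v\in\Omega,\ 0\le t\le T}\|\Psi_t(v)\|_\infty<\infty .
\end{equation}
For $T=kh$ and a $d_o\times p$ matrix $H$, the observations are
\[
Y_{x,i}=H\Psi_{ih}(u)_x+Z_{x,i},\qquad x\in\Lambda,\quad 0\le i\le k,
\]
where the $Z_{x,i}$ are independent $\mathcal N(0,\sigma_Z^2I)$ vectors. We set $\eps=\sigma_Z\sqrt h$.

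Our contributions are the following. Theorem \ref{thmMAP} gives site by site versions of the conclusions of \cite{PJCB}, with no constant depending on $d$. Theorem \ref{thmsample} gives a polynomial time sampler for the exact smoother at the same noise level. Both results need observability only at almost every state. At a fixed noise level, a positive proportion of the sites may lie close to the exceptional states, so the smoother need not be log-concave or unimodal. Theorem \ref{thmobs} shows that the assumption holds for Lorenz 96 when one coordinate in every $L$ is observed, for any $L$. Theorem \ref{thmsharp} gives the sharp relation between noise and sensor spacing for the stations used in \cite{PJCB}. It shows that their superexponentially small noise is necessary for every estimator.

For Lorenz 96, filter accuracy is proved in \cite{LSSS} when two of every three coordinates are observed, and almost sure observability is proved in \cite{PJCB2} for three adjacent coordinates. Experiments suggest that time delays can compensate for missing sensors \cite{Rey}. Takens' theorem \cite{Tak} does not settle this, since it concerns generic systems and observables.

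Gaussian limits and polynomial time algorithms for nonlinear inverse problems are obtained in \cite{NW,BN,KN}. There the amount of data tends to infinity, and the whole posterior is approximated by a Gaussian or log-concave law. The dimension free results of \cite{MTM,CLT} apply to Gaussian or strongly log-concave targets, and those of \cite{RvH} to noisy dynamics with weak interactions. Local estimation on amenable graphs, with discrete variables and side information, is studied in \cite{EM}.

We use several known ideas. These are the field theoretic view of observability \cite{DF}, propagation bounds for lattice systems \cite{MPPT}, and the hole-filling argument \cite{Wid}. The weights in our sampler are a form of the Bayes filter of \cite{FGY}, and its lazy recursion is in the spirit of \cite{AJ}.

Section \ref{secmain} states the general results and Section \ref{secL96} treats the Lorenz 96 model. Section \ref{secprelim} contains preliminary results, and Section \ref{secproof} proves the general theorems. Two proofs are deferred to the Appendix.

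\subsection{Preliminaries}\label{secfacts}

We write $\lambda=\log(1/\eps)$ and always assume that
\begin{equation}\label{regime}
\eps\le\eps_0,\qquad \eps^4\le h\le\lambda^{-3}.
\end{equation}
For any fixed $\sigma_Z$ this holds once $h$ is small. The constants $\eps_0$, $\alpha$ and $C$ depend on the model, the prior and $T$, but never on $N$, $\sigma_Z$ or $h$. The value of $C$ may change from line to line. For a set or a single site $A$, we write $A^{+s}$ for the set of sites within distance $s$ of $A$.

We give time series the norm $\|g\|^2=h\sum_{i=0}^k|g_i|^2$ and write $Y_x=\Phi_x(u)+Z_x$. By \eqref{bounded} and Gr\"onwall's lemma, for $v,v'\in\Omega$ and $t\le T$,
\begin{equation}\label{local}
|\Psi_t(v)_x-\Psi_t(v')_x|\le C\max_ye^{-|x-y|}|v_y-v'_y|,
\end{equation}
and the first two derivatives of $\Psi_t$ are bounded in the supremum norm.

Let $\cS_\rho$ be the complex $\rho$-neighbourhood of $[0,T]$. Picard iteration in the supremum norm gives $\rho_*>0$ such that every function $t\mapsto\Psi_t(v)_x$ is analytic and bounded by $C$ on $\cS_{4\rho_*}$. By Bernstein's theorem it is within $Ce^{-s/C}$ of a polynomial of degree $s$ on $[0,T]$, together with any fixed number of derivatives.

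Let $\Pi_s$ be the orthogonal projection of time series onto polynomials of degree at most $s$, and let
\[
\Phi^s_x(v)=\Pi_s\Phi_x(v\mathbf 1_{x^{+s}}).
\]
Then $\|\Phi_x^s-\Phi_x\|\le Ce^{-s/C}$. We fix $r=\lceil C_0\lambda\rceil$, with $C_0\ge20$ so large that these approximation errors are at most $\eps^{20s/r}$ for $s\ge r$. We write
\[
G_x=\Phi_x^r,\qquad \chi_x=\|\Pi_rZ_x\|/\eps .
\]
The $\chi_x^2$ are independent chi-squared variables with $(r+1)d_o$ degrees of freedom.

If $P$ is a polynomial of degree at most $r$, Markov's inequality gives $\sup|P'|\le2r^2T^{-1}\sup|P|$ on $[0,T]$. Hence $|P|\ge\frac12\sup|P|$ on an interval of length $T/(4r^2)$, which is much longer than $h$. For each fixed $i\ge0$ it follows that
\begin{equation}\label{markov}
\sup_{[0,T]}|P^{(i)}|\le\lambda^C\|P\|.
\end{equation}

Costs are counted in elementary operations on real numbers and uniform random draws. An Euler scheme with $n$ steps has error $O(1/n)$, and its value at a site involves only the sites within distance $n$. So $\Phi_x^s$ and its Jacobian can be evaluated at a cost that is polynomial in $s$, $1/\eps$ and the inverse accuracy, independently of $N$.

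\section{Main results}\label{secmain}

For an integer $j\ge1$, let $\cD_x(v)=(H\D^iv_y)_{0\le i\le j,\,|y-x|\le j}$. This is a polynomial in the variables $(v_y)_{y\in x^{+2j}}$, and it is the same polynomial for all $x$ and all $N>4j$. Our first assumption is a local, almost everywhere form of Assumption 2.2 of \cite{PJCB}.

\begin{ass}\label{assobs}
There is a $j$ such that, for Lebesgue almost every $u\in\Omega$, every $v\in\Omega$ with $\cD_x(v)=\cD_x(u)$ satisfies $v_x=u_x$. We fix this $j$ and take $N>4j$.
\end{ass}

\begin{ass}\label{assprior}
The initial condition has a density proportional to $\exp(-\sum_xV_x)$ on $\Omega$, where $V_x(v)=V((v_{x+y})_{|y|\le1})$ for a Lipschitz function $V$.
\end{ass}

Neither $V$ nor the interaction in \eqref{ode} has to be small. The smoother is
\[
\mu(dv)\propto\exp\Big(-\sum_x\Big[V_x(v)+\frac{\|Y_x-\Phi_x(v)\|^2}{2\eps^2}\Big]\Big)dv,\qquad v\in\Omega .
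\]
We write $\mu_S$ for its marginal on a set $S$ of sites, and $\uM$ for any global maximiser of its density. Probabilities and expectations refer to the joint law of $u$ and $Y$.

\subsection{Gaussian approximation and MAP estimators}

\begin{theorem}[Dimension free optimality of 4D-Var]\label{thmMAP}
Suppose that \eqref{bounded} and Assumptions \ref{assobs} and \ref{assprior} hold. Then there are $\eps_0,\alpha,C>0$, independent of the dimension, such that the following holds under \eqref{regime}. For each site $x$ one can compute a vector $\uG_x$ and a matrix $\Sigma_x\succeq\lambda^{-C}I$ in $\eps^{-C}$ operations, from the observations within distance $\lambda^C$ of $x$. With probability at least $1-\eps^\alpha$,
\[
\dtv\big(\mu_x,\mathcal N(\uG_x,\eps^2\Sigma_x)\big)\le\sqrt\eps,
\]
and every global MAP estimator satisfies
\[
|\uM_x-\uG_x|\le\eps^{4/3},\qquad
\sup_{0\le t\le T}\big|\Psi_t(\uM)_x-\E[\Psi_t(u)_x\mid Y]\big|\le\eps^{4/3}.
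\]
\end{theorem}

The last bound covers the smoother at $t=0$ and the filter at $t=T$. It is negligible compared with the posterior spread, which is at least $\eps\lambda^{-C}$. The cost of treating all sites is linear in $d$.

\subsection{Beyond the Gaussian approximation}

Theorem \ref{thmMAP} leaves out a proportion $\eps^\alpha$ of the sites. The next result covers these too, and its accuracy can be made arbitrarily high at a fixed noise level.

\begin{theorem}[Sampling from the smoother]\label{thmsample}
Under the assumptions of Theorem \ref{thmMAP}, let $S\subset\Lambda$ be nonempty and let $0<\delta<1$. There is a randomised algorithm whose output has a conditional law $\hat\mu_S$ given $Y$ that satisfies
\[
\E\,\dtv(\hat\mu_S,\mu_S)\le\delta .
\]
It uses at most $(|S|/(\eps\delta))^C$ operations, and it reads only the observations within distance $\lambda^C\log(2|S|/\delta)$ of $S$.
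\end{theorem}

\begin{rem}
Taking $S=\Lambda$ samples the whole smoother in polynomial time, and applying $\Psi_T$ then samples the filter. The theorem also justifies localisation. The law of $u_S$ given only the observations that are read is the conditional expectation of $\mu_S$ given those observations. By convexity, its expected distance from $\mu_S$ is at most $2\delta$.
\end{rem}

\subsection{Initial estimator}\label{secinit}

Both algorithms start from a local version of the initial estimator of \cite{PJCB}. Let $\hat\cD_x$ consist of the derivatives at zero, up to order $j$, of the polynomials $\Pi_rY_y$ for $|y-x|\le j$. Minimise $|\cD_x(v)-\hat\cD_x|$ over a grid of mesh $\eps$ in the variables $(v_y)_{y\in x^{+2j}}$, and let $\hu_x$ be the component $v_x$ of the minimiser. This costs $\eps^{-C}$ operations per site. The vector $\uG_x$ is obtained from $\hu$ by one Gauss--Newton step on a neighbourhood of $x$.

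\section{Application to the Lorenz 96 model}\label{secL96}

The Lorenz 96 model is
\begin{equation}\label{L96}
\dot u_i=u_{i-1}(u_{i+1}-u_{i-2})-u_i+f,\qquad i\in\Z/d\Z .
\end{equation}
For $d=LN$ with $L\ge2$, it has the form \eqref{ode}, each site being a block of $L$ coordinates.

\begin{theorem}[Every periodic network suffices]\label{thmobs}
Let $f\ne0$, $L\ge2$ and $R,T>0$. Suppose that the same nonempty set of coordinates is observed in each block. Then \eqref{bounded} and Assumption \ref{assobs} hold. Consequently, Theorems \ref{thmMAP} and \ref{thmsample} apply for every prior satisfying Assumption \ref{assprior}.
\end{theorem}

The condition $f\ne0$ is needed. If $f=0$, $3$ divides $L$ and only the coordinates in $L\Z$ are observed, then changing the sign of all $u_i$ with $i\notin3\Z$ is an unobserved symmetry.

The admissible noise level depends on $L$. We determine this dependence for stations that observe the coordinates $s,s+1,s+2$, where $s\in L\Z$. The experiments of \cite{PJCB} have $L=6$ and $L=d=60$. Define the \emph{depth} $n(x)$ of a coordinate $x$ as the least $n\ge0$ such that $s-2n\le x\le s+2+n$ for some station $s$.

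\begin{theorem}[Sharp noise threshold]\label{thmsharp}
Fix $f$, $R$, $T$ and $\gamma\in(0,1)$, and let the prior be uniform on $\Omega$. As $\eps\to0$ under \eqref{regime}, the following statements hold uniformly in $L\ge4$, in the multiple $d$ of $L$, and in $x$.
\begin{enumerate}
\item[(i)] If $n(x)\ge(1+\gamma)\lambda/\log\lambda$, the expected total variation distance between the posterior and the prior of $u_x$ tends to zero.
\item[(ii)] If $n(x)\le(1-\gamma)\lambda/\log\lambda$, the expected proportion of the coordinates $y\in x+L\Z$ with $|\uM_y-u_y|>\eps^{\gamma/2}$ tends to zero.
\end{enumerate}
\end{theorem}

The largest depth is $\lceil L/3\rceil-1$. If $\eps=L^{-\beta L}$ and $L\to\infty$, then $\lambda/\log\lambda\sim\beta L$. So for $\beta>1/3$ the MAP estimator recovers all but a vanishing proportion of the state. For $\beta<1/3$ it recovers a proportion $3\beta$, and the data are asymptotically uninformative about almost all the other coordinates.

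\begin{rem}
Sparse networks also occur for $D\ge2$. Consider Lorenz 63 systems coupled by $\kappa\Delta$, where $\Delta$ is the lattice Laplacian and $\kappa>0$ is arbitrary. Condition \eqref{bounded} follows from the maximum principle, applied to a trapping ball of a single system. If two adjacent hyperplanes in every $L$ are observed, the equation can be solved for each further hyperplane in turn, so Assumption \ref{assobs} holds.
\end{rem}

\subsection{A bound that is uniform in the dimension}

Let $M=\max(1,R,2|f|)$, $\theta=(25M)^{-2}$, $w_i=e^{-\theta|i-x|}$ and $E_x=\sum_iw_iu_i^2$. Then $\sum_iw_i\le3/\theta$ and $|w_i-w_{i+1}|\le6\theta\sqrt{w_{i-1}w_{i+1}}$. Hence
\[
\tfrac12\dot E_x=\sum_i(w_i-w_{i+1})u_{i-1}u_iu_{i+1}-E_x+f\sum_iw_iu_i
\le(6\theta\|u\|_\infty-1)E_x+|f|\sqrt{3E_x/\theta}.
\]
Initially $E_x\le3M^2/\theta$. At a first time when some $E_x$ reached $4M^2/\theta$, we would have $\|u\|_\infty\le2M/\sqrt\theta$, and the right hand side would be negative. Thus $\|u(t)\|_\infty\le50M^2$ for all $t\ge0$, which proves \eqref{bounded}. It also shows that, for single coordinates, the bounds of Section \ref{secfacts} hold with constants independent of $L$ and $d$.

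\subsection{Observability from isolated sensors}

\begin{proof}[Proof of Theorem \ref{thmobs}]
Regard \eqref{L96} as defining a derivation $\D$ of the field $\cF=\R(u_i:i\in\Z)$. After shifting indices and discarding sensors, we may assume that the observed coordinates are those in $L\Z$, with $L\ge3$. Let $\cK$ be the field generated over $\R$ by all their derivatives. It suffices to prove that $\cK=\cF$. Indeed, for large $j$ each coordinate $v_i$ of a block then satisfies a polynomial identity $P_1(\cD(v))v_i=P_2(\cD(v))$ with $P_1\circ\cD\not\equiv0$.

By induction on $n$,
\begin{equation}\label{top}
\D^nu_x=\pi_{x,n}u_{x+n}+(\text{a polynomial in }u_{x-2n},\dots,u_{x+n-1}),\qquad
\pi_{x,n}=\prod_{i=x-1}^{x+n-2}u_i .
\end{equation}
For a subfield $\cM$ of $\cF$ write $\cM_x=\cM\cap\R(u_i:i\le x)$. If $x=s+n$ with $s\in L\Z$ and $0\le n<L$, let $y_x=\D^nu_s\in\cK_x$. By \eqref{top}, $y_x$ is transcendental over $\cF_{x-1}$, and
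\begin{equation}\label{gen}
\cF_x=\cF_{x-1}(y_x),\qquad u_x\in\R(y_x,u_{x-3L},\dots,u_{x-1}).
\end{equation}
Below, $\cM$ is either $\cK$ or its algebraic closure in $\cF$. Both are invariant under $\D$ and under shifts by $\pm L$. By \eqref{gen}, $\cF_x$ is the increasing union, as $z\to-\infty$, of the fields
\begin{equation}\label{union}
\cM_x(u_{z+1},\dots,u_{z+3L}).
\end{equation}

\emph{Step 1: if $\cM_x=\cM_{x-1}(y_x)$ for all $x$, then $\cM=\cF$.} Let $g\in\cM$ be a polynomial of degree one in $u_x$ over $\cF_{x-1}$. Then
\[
g\in\cM_{x-1}(y_x)\cap\cF_{x-1}[y_x]=\cM_{x-1}[y_x].
\]
This gives a rule: for any two such elements, the ratio of their coefficients of $u_x$ belongs to $\cM$.

Suppose that $u_x\in\cM$. The rule applied to $\D^Lu_x$ and $u_{x+L}$ gives $\pi_{x,L}\in\cM$. Both $\pi_{x,L}$ and $\D^{L-2}u_x$ have degree one in their last variable $u_{x+L-2}$. So the rule gives $\pi_{x,L-1}/\pi_{x,L-2}=u_{x+L-3}\in\cM$, and hence $u_{x-3}\in\cM$. Starting from the multiples of $3L$, we obtain $u_x\in\cM$ for all $x\in3\Z$.

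Now let $x\in3\Z$. The rule applied to $\D^3u_x$ and $u_{x+3}$ gives $u_{x-1}u_{x+1}\in\cM$, and likewise $u_{x+2}u_{x+4}\in\cM$. The formula for $\D u_{x+3}$ then gives $u_{x+1}u_{x+2}\in\cM$. The rule applied to this element and $\D^2u_x$ gives $u_{x+1}/u_{x-1}\in\cM$, so $u_{x+1}^2\in\cM$. Finally,
\[
\tfrac12\D(u_{x+1}^2)=u_x(u_{x+1}u_{x+2}-u_{x-1}u_{x+1})-u_{x+1}^2+fu_{x+1}.
\]
Since $f\ne0$, we get $u_{x+1}\in\cM$, and then $u_{x+2}\in\cM$.

\emph{Step 2: $\cF$ is algebraic over $\cK$.} Let $\cM$ be the algebraic closure of $\cK$ in $\cF$. Let $t_x$ be the transcendence degree of $\cF_x$ over $\cM_x$, which is at most $3L$ by \eqref{union}. The transcendence degree of $\cF_x$ over the smaller field $\cM_{x-1}(y_x)$ is $t_{x-1}$, so $t_x\le t_{x-1}$. As $t_x$ is periodic, it is constant. Hence $\cM_x$ is algebraic over $\cM_{x-1}(y_x)$.

The field $\cM_{x-1}$ is algebraically closed in $\cF_{x-1}$, and this property is preserved when an indeterminate is adjoined to both fields. Thus $\cM_x=\cM_{x-1}(y_x)$, and Step 1 gives $\cM=\cF$.

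\emph{Step 3: $\cK=\cF$.} Now let $\cM=\cK$. By Step 2, each $u_i$ is a root of a shift of one of $L$ fixed nonzero polynomials over $\cK$. When $i$ is sufficiently negative, the shifted coefficients lie in $\cK_x$. So the fields \eqref{union} have bounded degree over $\cK_x$, and $[\cF_x:\cK_x]$ is finite. Moreover,
\[
[\cF_x:\cK_x]\le[\cF_{x-1}(y_x):\cK_{x-1}(y_x)]=[\cF_{x-1}:\cK_{x-1}].
\]
Periodicity forces equality. Thus $\cK_x=\cK_{x-1}(y_x)$, and Step 1 applies again.
\end{proof}

\subsection{The noise threshold}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
The difference $w=v-u$ of two solutions satisfies
\begin{equation}\label{diff}
\dot w_y=u_{y-1}(w_{y+1}-w_{y-2})+w_{y-1}(v_{y+1}-v_{y-2})-w_y .
\end{equation}
For a station $s$, let $I_i=[s-2i,s+2+i]$, and let $\Phi_s$ and $Z_s$ be its signal and its noise.

(i) Obtain $v$ from $u$ by redrawing the initial value of coordinate $x$ from the prior. Let $n$ be the least integer with $x\in I_n$ modulo $d$, and let $a_i(t)=\max_{y\in I_i}|w_y(t)|$. By \eqref{diff}, $a_i(t)\le C\int_0^ta_{i+1}$ for $i<n$. Hence $a_0\le C(CT)^n/n!$ on $[0,T]$. Each value of $n$ occurs for at most three stations, so
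\[
\sum_s\|\Phi_s(v)-\Phi_s(u)\|\le C\sum_{n\ge n(x)}\frac{(CT)^n}{n!}\le\eps^{1+\gamma-o(1)}.
\]
The laws of the data generated by $u$ and by $v$ are therefore within $\eps^{\gamma-o(1)}$ in total variation. The data generated by $v$ are independent of $u_x$. So the law of $(u_x,Y)$ is within this distance of the product of its marginals, which proves (i).

(ii) Take $v=\uM$ and $g_s=\Phi_s(v)-\Phi_s(u)$. Since $v$ fits the data at least as well as $u$,
\[
\sum_s\|g_s\|^2\le2\sum_s\langle Z_s,g_s\rangle\le\sum_s\big(2\eps\chi_s\|g_s\|+C\eps^{20}\|Z_s\|\big).
\]
The expected average of $\|g_s\|^2$ is thus at most $C\lambda\eps^2$. So $\|g_s\|\le\lambda\eps$ at all but a vanishing expected proportion of the stations. Fix such a station.

By polynomial approximation and \eqref{markov}, $|w_y|\le\lambda^C\eps$ on $[0,T]$ for $y\in I_0$. Put $\rho=(\log\lambda)^{-1/2}$. The harmonic measure of $[0,T]$ in $\cS_{\rho_*}\setminus[0,T]$ tends to one uniformly on $\cS_{2\rho}$. The two-constants theorem therefore gives $|w_y|\le\eps^{1-o(1)}$ on $\cS_{2\rho}$ for $y\in I_0$.

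We will solve \eqref{diff} sideways, along contours that avoid the zeros of its coefficients. Let $B\ge1$ bound all solutions on $\cS_{4\rho_*}$, and let $\Theta_y(a)$ be the maximum of $B/|u_y(t)|$ on the boundary of $\cS_a$. We claim that
\begin{equation}\label{minmod}
\int_0^{\rho_*}\log\Theta_y(a)\,da\le C\log\frac{B}{|u_y(0)|}.
\end{equation}
By Jensen's inequality, $u_y$ has at most $C\log(B/|u_y(0)|)$ zeros $z_i$ in $\cS_{3\rho_*}$. Divide $u_y/B$ by their Blaschke product for this domain, and apply Harnack's inequality to the logarithm of the modulus of the quotient. On $\cS_{\rho_*}$ this gives
\[
\log\frac B{|u_y(t)|}\le C\log\frac B{|u_y(0)|}+\sum_i\log\frac C{|t-z_i|}.
\]
On the boundary of $\cS_a$ we have $|t-z_i|\ge|a-\mathrm{dist}(z_i,[0,T])|$. Integrating in $a$ proves \eqref{minmod}, whose right hand side has finite expectation.

Let $n=\lfloor(1-\gamma)\lambda/\log\lambda\rfloor$ and $\theta\in(0,\rho)$, and put
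\[
\rho_i=\theta+\rho(1-i/n),\qquad M_i=\max_{y\in I_i}\sup_{\cS_{\rho_i}}|w_y| .
\]
Write $I_i=[b,b']$. For $y\in I_i$, Cauchy's estimate gives $|\dot w_y|\le nM_i/\rho$ on $\cS_{\rho_{i+1}}$. Solve \eqref{diff} at $y=b'$, $b+1$ and $b$ for $w_{b'+1}$, $w_{b-1}$ and $w_{b-2}$, respectively. By the maximum principle,
\[
M_{i+1}\le\frac{Cn}\rho\,(\Theta_{b'-1}\Theta_b\Theta_{b-1})(\rho_{i+1})\,M_i .
\]
By \eqref{minmod}, the sum of the logarithms of these $3n$ factors $\Theta$, averaged over $\theta$, has expectation at most $Cn/\rho$. So with probability tending to one, it is at most $n\rho^{-3/2}=o(\lambda)$ for some $\theta$. Since $(Cn/\rho)^n=\eps^{-(1-\gamma)+o(1)}$, we obtain $M_n\le\eps^{\gamma-o(1)}$. This proves (ii).
\end{proof}

\section{Preliminary results}\label{secprelim}

From now on we work under the assumptions of Theorem \ref{thmMAP}.

\subsection{Truncation and stability}

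Let
\[
e_x(v)=\frac{\|\Pi_rY_x-G_x(v)\|^2}{2\eps^2},\qquad
\nu(dv)\propto\exp\Big(-\sum_x(e_x+V_x)(v)\Big)dv .
\]
Each $e_x$ depends only on the sites in $x^{+r}$, and
\begin{equation}\label{lip}
e_x(u)\le\chi_x^2+1,\qquad e_x(v)\le2e_x(v')+C\eps^{-2}\max_{y\in x^{+r}}|v_y-v'_y|^2 .
\end{equation}
For $F\subset\Lambda$ and $\zeta\in\Omega$, let $\nu_F^\zeta$ be $\nu$ conditioned on $v=\zeta$ outside $F$. The law of $v_F$ depends on $\zeta$ only through its values on $\partial F=F^{+2r}\setminus F$. We write $\cE_F=\sum_{x\in F^{+r}}e_x$.

\begin{lem}\label{lemenergy}
If $w\in\Omega$ equals $\zeta$ outside $F$, then for $t\ge0$,
\[
\nu_F^\zeta\big(\cE_F>2\cE_F(w)+C\lambda|F^{+r}|+t\big)\le e^{-t}.
\]
\end{lem}
\begin{proof}
Integrate over the points whose coordinates are within $\eps$ of those of $w$. By \eqref{lip}, the normalising constant is at least $\eps^{p|F|}\exp(-2\cE_F(w)-C|F^{+r}|)$. The unnormalised mass of $\{\cE_F>s\}$ is at most $\exp(-s+C|F^{+r}|)$.
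\end{proof}

The next lemma makes Assumption \ref{assobs} quantitative. It is proved in the Appendix.

\begin{lem}\label{lemQ}
There is a nonzero polynomial $Q$ such that $Q_x(v)=Q((v_{x+y})_{|y|\le2j})$ satisfies
\[
|Q_x(v')|\,|v_x-v'_x|\le|\cD_x(v)-\cD_x(v')|\qquad\text{for all }v,v'\in\Omega .
\]
\end{lem}

By \eqref{markov}, the derivatives of $G_y(v)$ at zero are within $\lambda^C\eps^{20}$ of the $H\D^iv_y$, for $i\le j$. Lemma \ref{lemQ} therefore gives
\begin{align}
|Q_x(v')|\,|v_x-v'_x|&\le\lambda^C\Big(\eps^{20}+\max_{y\in x^{+j}}\|G_y(v)-G_y(v')\|\Big),\label{obs}\\
Q_x(v')^2|v_x-v'_x|^2&\le\lambda^C\eps^2\Big(1+\sum_{y\in x^{+j}}\big(e_y(v)+e_y(v')\big)\Big),\label{stab}\\
|Q_x(u)|\,|\hu_x-u_x|&\le\lambda^C\eps\Big(1+\max_{y\in x^{+j}}\chi_y\Big).\label{init}
\end{align}
For \eqref{init}, note that the minimiser in Section \ref{secinit} satisfies $|\cD_x(v)-\cD_x(u)|\le2|\hat\cD_x-\cD_x(u)|+C\eps$.

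\subsection{Good and bad cells}

Let
\[
K=\eps^{-1/(200(11^D+4))},\qquad \ell=\lceil\lambda^{C_3}\rceil .
\]
We often use the fact that any fixed power of $\lambda$ is less than $K$ for small $\eps$. The constants $C_1$, $C_2$ and $C_3$ are chosen below, in this order. Divide $\Z/N\Z$ into intervals with lengths between $\ell$ and $2\ell$, or leave it whole if $N<\ell$. Products of these intervals are called \emph{cells}.

A site $x$ is \emph{regular} if $|Q_x(\hu)|\ge1/K$, $e_x(\hu)\le K^7$, and $\hu_x$ is at least $\sqrt\eps$ away from the boundary of $[-R,R]^p$. It is \emph{weak} if $|Q_x(\hu)|<\lambda^{-C_1}$. A \emph{weak chain} is a sequence of distinct weak sites with steps of length at most $2r$.

A cell $c$ is \emph{good} if all sites of $c^{+2\ell}$ are regular and $c^{+2\ell}$ contains no weak chain of $\lceil\lambda\rceil$ sites. Otherwise it is \emph{bad}. Goodness is determined by nearby data. Approximate evaluation of $e_x(\hu)$ is enough, because the proofs allow either verdict when it lies between $K^7/2$ and $K^7$.

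For the analysis only, we call $x$ a \emph{defect} if $|Q_x(u)|<2/K$, or $\chi_x>K$, or $u_x$ is within $2\sqrt\eps$ of the boundary. By \eqref{init},
\begin{equation}\label{nodefect}
|\hu_x-u_x|\le K^3\eps\quad\text{if }x^{+j}\text{ contains no defect.}
\end{equation}
The following lemma is also proved in the Appendix.

\begin{lem}\label{lemsparse}
For a suitable $C_1$, not depending on $C_3$, there is $\alpha_0\in(0,1]$ with the following properties. Any $n$ given sites are all defects with probability at most $\eps^{\alpha_0n}$. Any $n$ given cells are all bad with probability at most $\eps^{\alpha_0n}$.
\end{lem}

To pass from $\nu$ back to $\mu$, set
\[
\psi_x^s=\frac{\|\Phi_x^s\|^2-2\langle Y_x,\Phi_x^s\rangle}{2\eps^2},\qquad
\Delta_{c,i}=\sum_{x\in c}\big(\psi_x^{(i+1)r}-\psi_x^{ir}\big),\qquad
y_c=\sum_{x\in c}(1+\|Y_x\|).
\]
The function $\psi_x^r-e_x$ is constant. The function $\Delta_{c,i}$ depends only on the sites in $c^{+(i+1)r}$, and it vanishes for large $i$. Thus
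\begin{equation}\label{tail}
d\mu\propto\exp\Big(-\sum_c\sum_{i\ge1}\Delta_{c,i}\Big)d\nu,\qquad|\Delta_{c,i}|\le\eps^{17i}y_c .
\end{equation}
We have $\|Y_x\|\le C+\|Z_x\|$. The variables $\|Z_x\|$ are independent $\eps$-Lipschitz functions of standard Gaussian vectors, and their means are at most $C/\eps$ by \eqref{regime}. Hence
\begin{equation}\label{mgf}
\E y_c\le\eps^{-2},\qquad
\E\exp\Big(\sum_c\beta_cy_c\Big)\le\exp\Big(\eps^{-2}\sum_c\beta_c\Big)\quad\text{for }\beta_c\in[0,1].
\end{equation}

\subsection{Screening}

The main estimate says that a good cell is insensitive to every distant configuration, however badly that configuration fits the data.

\begin{prop}\label{propscreen}
Let $c$ be good, let $c\subset F\subset c^{+\ell}$, and let $\zeta\in\Omega$ equal $\hu$ on $c^{+\ell}\setminus F$. Let $\phi(\zeta)$ be the density of $v_c$ under $\nu_F^\zeta$, evaluated at $\hu_c$. Then $|\phi(\hu)/\phi(\zeta)-1|\le\eps^{0.8}$.
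\end{prop}

\begin{proof}
Let $\Gamma=\lambda^{C_2}$ and $n=2\lceil10(\Gamma+1)\lambda\rceil$. For a set $A$, let $\overline A$ be the union of $A$ with all weak chains that start in $A^{+2r}$. Define
\[
U_0=\overline{c^{+r}},\qquad U_{i+1}=\overline{U_i^{+3r}},\qquad U=U_{n+1}.
\]
Each step adds a layer of width at most $3r+2r\lambda$, so $U_{2n+3}\subset c^{+\ell}$ when $C_3$ is large. By construction, $\partial U_i$ contains no weak site, and $(\partial U_i)^{+j}\subset U_{i+1}\setminus U_{i-1}$.

We use the following observation twice. The inequality
\begin{equation}\label{hole}
E_{i-1}\le\Gamma(E_{i+1}-E_{i-1})+E
\end{equation}
is equivalent to $E_{i-1}-E\le\frac\Gamma{\Gamma+1}(E_{i+1}-E)$. If it holds for nonnegative numbers and all $i_0<i<i_0+n$, then $E_{i_0}\le E+\eps^{10}E_{i_0+n}$. Steps 1 to 3 below do not use the assumption $c\subset F$.

\emph{Step 1: localisation.} Let $v\sim\nu_F^\zeta$ and $E_i=\sum_{x\in U_i}e_x(v)$. Let $w$ be $v$ with its values on $U_i$ replaced by those of $\hu$. Condition on $v$ outside $F\cap U_i$ and apply Lemma \ref{lemenergy}. With probability at least $1-e^{-K}$,
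\begin{equation}\label{compare}
\sum_{x\in U_i^{+r}}e_x(v)\le2\sum_{x\in U_i^{+r}}e_x(w)+2K .
\end{equation}
By \eqref{lip} and regularity, the right hand side is at most
\[
\lambda^CK^7+Cr^D\eps^{-2}\sum_{y\in\partial U_i}|v_y-\hu_y|^2 .
\]
We bound the last sum by \eqref{stab} with $v'=\hu$, using $|Q_y(\hu)|\ge\lambda^{-C_1}$. This gives \eqref{hole} with $E=K^8$, for a constant $C_2$ that depends on $C_1$ but not on $\ell$.

By \eqref{lip}, $E_{2n+2}\le\eps^{-3}$, and so $E_{n+2}\le K^8+1$. Another use of \eqref{stab} shows that, with probability at least $1-ne^{-K}$,
\begin{equation}\label{tame}
|v_y-\hu_y|\le K^6\eps\qquad\text{for all }y\in U^{+2r}.
\end{equation}

\emph{Step 2: Laplace approximation.} Let $F'=F\cap U$. Call $\xi\in\Omega$ \emph{tame} if it equals $\hu$ on $U\setminus F'$ and satisfies the bound \eqref{tame} on $\partial U$. Fix a tame $\xi$, and write $v=\hu+\eps z$ on $U^{+2r}$, with $v=\xi$ outside $F'$. Let $\J_x$ be the Jacobian of $G_x$ at $\hu$, and let
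\[
\tilde e_x(z)=\frac{\|\Pi_rY_x-G_x(\hu)-\eps\J_xz\|^2}{2\eps^2}.
\]
Apply \eqref{obs} to $\hu+\eps^{10}z/\|z\|_\infty$ and $v'=\hu$. For any $z$ supported in $U^{+2r}$ and any $y\in U$, this gives
\begin{equation}\label{linstab}
|Q_y(\hu)|\,|z_y|\le\lambda^C\Big(\max_{x\in y^{+j}}\|\J_xz\|+\eps^{10}\|z\|_\infty\Big).
\end{equation}
Hence the quadratic form $\sum_{x\in U^{+r}}\|\J_xz\|^2$, restricted to vectors supported in $F'$, has eigenvalues between $K^{-3}$ and $\lambda^C$.

Let $\gamma^\xi$ be the Gaussian law of $z_{F'}$ with density proportional to $\exp(-\sum_{U^{+r}}\tilde e_x)$, and let $\bar z(\xi)$ be its mean. At $z_{F'}=0$, both $\sum_{U^{+r}}\tilde e_x$ and $\sum_{U^{+r}}e_x$ are at most $K^{13}$. It follows that $|\bar z(\xi)|\le2K^8$, so the set $\{\|z\|_\infty\le K^9\}$ has $\gamma^\xi$-probability at least $1-e^{-K}$. By Lemma \ref{lemenergy} and \eqref{stab}, the same holds under $\nu_{F'}^\xi$.

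This set lies inside the support of the prior. On it, Taylor's theorem gives
\begin{equation}\label{taylor}
\sum_{x\in U^{+r}}\big(|e_x(v)-\tilde e_x(z)|+|V_x(v)-V_x(\hu)|\big)\le\eps K^{28}\le\eps^{0.9}.
\end{equation}
Thus the law of $z_{F'}$ under $\nu_{F'}^\xi$ is within $O(\eps^{0.9})$ of $\gamma^\xi$ in total variation. Its normalising integral agrees with the corresponding Gaussian integral up to a factor $1+O(\eps^{0.9})$.

\emph{Step 3: the Gaussian law forgets $\xi$.} The covariance of $\gamma^\xi$ does not depend on $\xi$. Let $z=\bar z(\xi)-\bar z(\hu)$, extended by $(\xi-\hu)/\eps$ to the rest of $U^{+2r}$. Then $\|z\|_\infty\le K^9$, and $z$ minimises $\sum_{U^{+r}}\|\J_xz\|^2$ over its values on $F'$.

For $1\le i\le n$, compare $z$ with the vector obtained by setting it to zero on $U_i$, and use \eqref{linstab} on $\partial U_i$. As in Step 1, we obtain \eqref{hole} with $E_i=\sum_{x\in U_i}\|\J_xz\|^2$ and $E=\eps^{19}$. Hence $E_1\le\eps^9$, and \eqref{linstab} gives
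\begin{equation}\label{forget}
|\bar z_y(\xi)-\bar z_y(\hu)|\le\eps^4\qquad\text{for }y\in U_0\cap F .
\end{equation}

\emph{Step 4: conclusion.} Let $\phi'(\xi)$ be the density of $v_c$ at $\hu_c$ under $\nu_{F'}^\xi$. It is the ratio of an integral over the variables in $F'\setminus c$ to an integral over those in $F'$. Applying Step 2 to both, we find that
\[
\phi'(\xi)=(1+O(\eps^{0.9}))\,\eps^{-p|c|}\times(\text{the density of }z_c\text{ at }0\text{ under }\gamma^\xi).
\]
This Gaussian marginal has precision at most $\lambda^C$ and a mean of norm at most $2K^8$. So \eqref{forget} gives $\phi'(\xi)=(1+O(\eps^{0.9}))\phi'(\hu)$ for tame $\xi$.

We may take $\zeta_c=\hu_c$. By Bayes' formula,
\[
\phi(\zeta)\,\nu_{F\setminus c}^\zeta(\text{tame})=\int_{\text{tame}}\phi'\,d\nu_F^\zeta .
\]
By Step 1, both measures give the tame set probability at least $1-ne^{-K}$. Thus $\phi(\zeta)=(1+O(\eps^{0.9}))\phi'(\hu)$ for every admissible $\zeta$, including $\zeta=\hu$.
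\end{proof}

\section{Proof of the main results}\label{secproof}

\subsection{Gaussian approximation and MAP estimators}

\begin{proof}[Proof of Theorem \ref{thmMAP}]
Let $c$ be the cell of $x$, and let $F=c^{+\ell}$. By Lemma \ref{lemsparse}, \eqref{tail} and \eqref{mgf}, the following event has probability at least $1-\eps^{\alpha_0}-\eps^4$. The cell $c$ is good, and the suprema of the $|\Delta_{c',i}|$ that involve a site of $F$ sum to at most $\eps^{10}$. We work on this event, with the notation of the preceding proof.

Set $\uG_y=\hu_y+\eps\bar z_y(\hu)$ for $y\in U_0$, and let $\Sigma_x$ be the covariance of $z_x$ under $\gamma^{\hu}$. These are computed by linear algebra in $\lambda^C$ variables, and $\Sigma_x\succeq\lambda^{-C}I$. If $c$ is bad, the algorithm returns $\hu_x$ and $I$.

Given the values $\zeta$ outside $F$, the conditional law of $\mu$ has density $1+O(\eps^{10})$ with respect to $\nu_F^\zeta$. By Steps 1 to 3, the law of $z_{U_0}$ under $\mu$ is within $O(\eps^{0.9})$ of its law under $\gamma^{\hu}$. This proves the total variation bound. Moreover, \eqref{tame} fails with $\mu$-probability $O(ne^{-K})$, and $\Omega$ is bounded. So the posterior mean is within $\eps^{1.8}$ of $\uG$ on $U_0$.

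Now let $v=\uM$. Global optimality gives \eqref{compare} for every $i$, so Step 1 shows that $v$ satisfies \eqref{tame}. Compare $v$ with the configuration that equals $\hu+\eps\bar z(v)$ on $U$ and $v$ elsewhere. By \eqref{taylor}, $z=(v-\hu)/\eps$ minimises $\sum_{U^{+r}}\tilde e_x$ up to $O(\eps^{0.9})$. Therefore $|z_U-\bar z(v)|^2\le CK^3\eps^{0.9}$. Together with \eqref{forget}, this gives $|\uM_y-\uG_y|\le\eps^{1.4}$ on $U_0$.

Finally, by \eqref{local}, $\Psi_t(\cdot)_x$ is within $C\eps^{20}$ of a function of the sites in $x^{+r}\subset U_0$ that has two bounded derivatives. Expand this function around $\uM$ and take the posterior expectation. The linear term is $O(\eps^{1.4})$, and the remainder is $O(K^{12}\eps^2)$.
\end{proof}

\subsection{Sampling from the smoother}

The proof of Theorem \ref{thmsample} has three parts. We write $\mu$ as the output of a local random process, reweighted by factors close to one. We then sample from this representation exactly. Finally, we show that each step can be implemented in polynomial time.

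\subsubsection{A representation of the smoother}

Let $A_0$ be the union of the bad cells, and call its connected components \emph{clusters}. Distinct clusters are more than $\ell$ apart. Colour the cells with at most $11^D$ colours, so that cells of the same colour are more than $5\ell$ apart. To do this, use six colours periodically in each coordinate, and up to five more for the remainder.

List the good cells $c_1,\dots,c_M$ in order of colour, and put
\[
A_l=A_{l-1}\cup c_l,\qquad F_l=A_l\cap c_l^{+\ell}.
\]
Let $X^0\sim\nu_{A_0}^{\hu}$, which draws the clusters independently, and then let $X^l\sim\nu_{F_l}^{X^{l-1}}$. Let $\phi_l$ be the function of Proposition \ref{propscreen} for $c_l$ and $F_l$. Define the \emph{factors}
\[
W_{c_l,0}=(1-\eps^{0.8})\frac{\phi_l(\hu)}{\phi_l(X^{l-1})},\qquad
W_{c,i}=\exp\big(-\Delta_{c,i}(X^M)-\eps^{17i}y_c\big)\quad(i\ge1).
\]
Only finitely many values of $i$ are needed. Each factor $W$ lies in $[1-\eta_W,1]$, where
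\[
\eta_{c,0}=\sqrt\eps,\qquad \eta_{c,i}=1-\exp(-2\eps^{17i}y_c).
\]

\begin{lem}
After reweighting by the product of all the factors, $X^M$ has law $\mu$.
\end{lem}
\begin{proof}
The measure $\nu_{A_{l-1}}^{\hu}$ is $\nu_{A_l}^{\hu}$ conditioned on $v_{c_l}=\hu_{c_l}$. By Bayes' formula, the ratio of their marginal densities outside $F_l$ is proportional to $\phi_l$. So weighting by $1/\phi_l$ and redrawing the values on $F_l$ turns the first measure into the second. By induction, the factors with $i=0$ produce $\nu$. The others turn $\nu$ into $\mu$, by \eqref{tail}.
\end{proof}

We regard this process as a Bayesian network. Its \emph{nodes} are the clusters and the good cells, and the value of a node is the block of variables that it draws. Clusters have no parents. The parents of $c_l$ are the nodes that last wrote the values of $X^{l-1}$ on $\partial F_l$. A good parent is within distance $3\ell$, so it has a smaller colour. Hence every ancestor of $c_l$ contains a cell within distance $C\ell$ of $c_l$.

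The \emph{scope} of a factor consists of the nodes whose values it reads, together with their ancestors. Each node in the scope of $W_{c,i}$ contains a cell within distance $C(i+1)\ell$ of $c$.

\subsubsection{An exact sampler}

Let $I$ be a set of nodes that have been assigned values and that contains all its ancestors. Let $\omega\notin I$ be a node whose parents are in $I$. Let $\cW$ be a set of factors, and let $\cW_\omega$ consist of those factors in $\cW$ whose scope contains $\omega$.

\medskip\noindent\textbf{Procedure} $\mathsf{Draw}(\omega,I,\cW)$. Repeat the following \emph{trial} until a value is returned.
\begin{enumerate}
\item Propose a value for $\omega$ from its unweighted law given its parents.
\item \emph{Activate} each $W\in\cW_\omega$ independently, with probability $\eta_W$.
\item Go through the unassigned nodes in the scopes of the active factors, parents first. Assign each one by $\mathsf{Draw}$ with the factors $\cW\setminus\cW_\omega$, given $I$, the proposal and the earlier values from this step.
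\item Return the proposal with probability $\prod_{W\text{ active}}(W-1+\eta_W)/\eta_W$. In either case, discard the values from step 3.
\end{enumerate}

We claim that the output has the law of $\omega$ given $I$ in the network reweighted by $\cW$. We use induction on the number of unassigned nodes. Averaging over the activations shows that a proposal is accepted with probability
\[
\frac{\E[\prod_{W\in\cW}W\mid I,\omega]}{\E[\prod_{W\in\cW\setminus\cW_\omega}W\mid I,\omega]},
\]
where the expectations refer to the unweighted network. The denominator does not depend on the value of $\omega$. Indeed, neither $I$ nor the scopes of those factors contain $\omega$ or a descendant of $\omega$. This proves the claim.

Each trial succeeds if nothing is activated. So the expected number of trials is at most $\Pi_\omega=\prod(1-\eta_W)^{-1}$, the product being over all factors whose scope contains $\omega$.

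To sample from $\mu_S$, apply $\mathsf{Draw}$ with all the factors to the nodes that determine $X^M_S$ and to their ancestors, parents first, and keep the values.

Call trials and activations \emph{events}. An event is reached through a \emph{history} $\omega_0,W_0,\omega_1,W_1,\dots$ of distinct nodes and distinct factors, in which the scope of each factor contains the nodes next to it. The \emph{size} of the event is the total number of cells in these nodes, plus $i+1$ for each factor $W_{c,i}$.

\begin{lem}\label{lemevents}
The expected number of events of size $n$ is at most $C|S|\eps^{\alpha_0(n-1)/5}$.
\end{lem}
\begin{proof}
Describe a possible history by its sets of cells, each marked as a cluster or a good cell, and by its factor labels. There are at most $|S|C^n$ descriptions of size $n$. To see this, note that a cell of $\omega_0$ can be chosen in $C|S|$ ways, and the sizes of the terms in $2^n$ ways. There are at most $C^s$ connected sets of $s$ cells through a given cell. Given such a set, a factor of order $i$ and a cell of the next node can be chosen in at most $Cs(i+1)^{2D}$ ways.

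Fix a description with $s$ cells in total, of which $b$ belong to clusters. Given $Y$, the expected number of its events is at most $\prod_l\Pi_{\omega_l}\prod_l\eta_{W_l}$, and it is zero unless the $b$ cells are bad. For $i\ge1$ we have $\eta_{c,i}\le\eps^i\exp(\eps^{4i}y_c)$. Together with the locality of the scopes, this gives
\[
\prod_l\Pi_{\omega_l}\prod_l\eta_{W_l}\le C^s\eps^{(n-s)/2}\exp\Big(\sum_c\beta_cy_c\Big).
\]
Here the $\beta_c$ depend only on the description, $0\le\beta_c\le\eps^3$, and $\sum_c\beta_c\le\eps^3n$. By the Cauchy--Schwarz inequality, \eqref{mgf} and Lemma \ref{lemsparse}, the description contributes at most $C^n\eps^{(n-s+\alpha_0b)/2}$.

Every node but the first follows a factor, so $s-b\le n-s+1$. Hence $n-1\le2(n-s)+b$, and the contribution is at most $C^n\eps^{\alpha_0(n-1)/4}$. Summing over the descriptions proves the lemma.
\end{proof}

\subsubsection{Implementation}

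For a large constant $C_4$, let
\[
m=\Big\lceil\frac{C_4}\lambda\log\frac{|S|}{\eps\delta}\Big\rceil,\qquad\tau=\eps^m .
\]
Then $(\eps\delta/|S|)^{C_4+1}\le\tau\le(\eps\delta/|S|)^{C_4}$.

We use the following result \cite{AK,LV}. Let $g$ be concave and $B$-Lipschitz on $[0,1]^n$. In time polynomial in $n$, $B$ and $1/\eta$, one can sample from the density proportional to $e^g$ within total variation distance $\eta$. In the same time one can compute $\int e^g$ to relative error $\eta$, with probability at least $1-\eta$.

\begin{lem}\label{lemoracle}
Let $|F^{+r}|\le Km$ and $1\le b\le5\cdot11^D+11$. Suppose that some $v'\in\Omega$, which need not be known, satisfies
\[
\cE_F(v')+\eps^{-2}\sum_{y\in\partial F}|\zeta_y-v'_y|^2\le K^bm .
\]
Suppose also that $|Q_x(v')|\ge1/K$ and $|v'_x-\hu_x|\le K^3\eps$ at all but $(2j+1)^Dm$ sites of $F$. Then $\nu_F^\zeta(\cE_F>K^{b+1}m)\le\tau^{30}$. Moreover, in $\tau^{-C}$ operations one can sample from $\nu_F^\zeta$ within total variation distance $\tau$, and compute its normalising constant to relative error $\tau^{20}$ with probability at least $1-\tau$.
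\end{lem}
\begin{proof}
The first claim follows from \eqref{lip} and Lemma \ref{lemenergy}, with $w=v'$ on $F$ and $t=30\lambda m$.

Suppose that $\cE_F(v)\le K^{b+1}m$, and note that $K^{b+1}\le\eps^{-1/40}$. The sum in \eqref{stab} then exceeds $\eps^{-0.1}$ for at most $m$ sites $x\in F$. Hence $|v_x-\hu_x|<\eps^{0.9}$ at all but $Cm$ sites of $F$.

Divide the domain of $v_F$ by a grid of boxes of side $2\eps^{0.9}$, with one box centred at $\hu_F$. List the boxes that differ from the central one in at most $Cm$ sites. There are at most $(eK)^{Cm}\eps^{-Cm}\le\tau^{-C}$ of them. Choose a point $v^0$ in each, and discard the box if $\cE_F(v^0)>\eps^{-1/4}m$. By \eqref{lip}, the remaining boxes cover $\{\cE_F\le K^{b+1}m\}$.

On each remaining box, replace $G_x$ by its linearisation at $v^0$, and $V_x$ by $V_x(v^0)$. The log-density becomes a concave quadratic. It changes by at most
\[
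C\eps^{0.8}\sum_{x\in F^{+r}}\big(e_x(v^0)+\eps^{-0.1}\big)\le m .
\]
Apply the result quoted above to this quadratic, after rescaling the box. The ratio of the true density to the approximate one lies in $[e^{-m},e^m]$. It can therefore be corrected by Monte Carlo averaging for the integral, and by rejection for the sample, at cost $\tau^{-C}$. Finally, add the integrals over the boxes, and choose a box with probability proportional to its integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsample}]
By Lemma \ref{lemevents} and Markov's inequality, with probability at least $1-\delta/4$ the exact sampler has at most $C|S|/\delta$ events, all of size at most $m$. Our algorithm never activates a factor with $i\ge m$, and it stops with an arbitrary output if either bound is exceeded. It then reads only the data within distance $C\ell m\le\lambda^C\log(2|S|/\delta)$ of $S$.

In this region there are at most $|S|C^m$ connected unions $F$ of at most $m$ cells, and each has $|F^{+3r}|\le\lambda^Cm$. By Lemma \ref{lemsparse}, a given $F^{+3r}$ contains more than $m$ defects with probability at most $(\lambda^C\eps^{\alpha_0})^m$. Also, $\sum_{x\in F^{+3r}}\chi_x^2>Km$ has probability at most $e^{-Km/8}$. So with probability at least $1-\delta/4$, neither happens for any such $F$, and $\|Y_x\|\le\tau^{-1}$ throughout the region. We assume this from now on, and check that Lemma \ref{lemoracle} applies to each proposal.

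For a cluster $F$ we have $\zeta=\hu$, and we take $v'=u$. The sites of $\partial F$ lie in good cells, so \eqref{stab} bounds $|u_y-\hu_y|$ there, using $|Q_y(\hu)|\ge1/K$. Together with \eqref{lip} and \eqref{nodefect}, this verifies the hypotheses with $b=11$.

Suppose that a node satisfies the hypotheses with an exponent $b\ge11$. Except with probability $\tau^{30}$, its proposal has $\cE_F\le K^{b+1}m$. If a site $y$ of this proposal is later read by a good cell, then all sites of $y^{+j}$ are regular. So \eqref{stab} gives $\eps^{-2}|v_y-\hu_y|^2\le K^{b+4}m$.

Consequently, a good cell $c_l$ whose parents have exponents at most $b$ satisfies the hypotheses with $v'=\hu$ and exponent $b+5$. This holds both for $F_l$ and for $F_l\setminus c_l$, so $\phi_l$ can be computed as a ratio of two integrals. There are at most $11^D$ colours, so the exponent stays in the permitted range.

Every proposal can thus be simulated within total variation distance $\tau$. Each factor that we activate has $\eta_W\ge\tau^{17}$, and it can be evaluated within $O(\tau^{20})$ except with probability $O(\tau)$. So the acceptance steps can be simulated with error $O(\tau)$ per event.

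The algorithm can therefore be coupled with the exact sampler so that their outputs differ with probability at most $\delta/2+C\tau|S|/\delta\le\delta$. Its cost is $\tau^{-C}$, as required.
\end{proof}

\section{Conclusion}

For lattice systems, almost sure local observability makes 4D-Var asymptotically optimal at most sites and makes the smoother computable, at a noise level that does not depend on the dimension. For Lorenz 96 this covers every periodic network of sensors. A station of three coordinates resolves $(3+o(1))\log(1/\eps)/\log\log(1/\eps)$ coordinates, and no estimator can resolve more.

These results have limits. The window $T$ is fixed, and the guarantees are averages over the prior. The degree of the polynomial in Theorem \ref{thmsample} is large, so the sampler is not a practical method. The constant $\eps_0$ is not explicit, and we have not shown that Theorems \ref{thmMAP} and \ref{thmsample} hold up to the threshold of Theorem \ref{thmsharp}. For isolated sensors, the lower bound in Theorem \ref{thmsharp}(i) still applies, but we do not know whether it is attained.

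\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemQ}]
We use standard facts about semialgebraic sets \cite{BCR}. Let $X$ be the cube of the variables indexed by $x^{+2j}$. The image $I=\cD_x(X)$ is compact and semialgebraic, and its dimension $n$ is the generic rank of $\cD_x$.

For each coordinate of $v_x$, its maximum and minimum over the fibres of $\cD_x$ are bounded semialgebraic functions on $I$. By cell decomposition, there is a closed semialgebraic set $I_0\subset I$ of dimension less than $n$, outside which $I$ is a $C^1$ manifold and these functions are $C^1$. The preimage of $I_0$ is a null set. Otherwise it would contain an open set, whose image has dimension $n$.

For almost every $u$, therefore, these functions are Lipschitz near $\cD_x(u)$. By Assumption \ref{assobs}, the maximum and the minimum also agree at $\cD_x(u)$. Hence, with the convention $0/0=0$,
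\[
\kappa(u)=\sup_{v\in X}\frac{|v_x-u_x|}{|\cD_x(v)-\cD_x(u)|}
\]
is finite almost everywhere.

The function $\kappa$ is semialgebraic. So where it is finite, it satisfies a polynomial equation $\sum_{i=0}^sa_i(u)\kappa^i=0$ with $s\ge1$ and $a_s\not\equiv0$. Cauchy's bound on the roots gives $|a_s|\kappa\le\sum_i|a_i|\le C$. The inequality of the lemma thus holds with $Q=a_s/C$ for almost every $v'$, and by continuity for every $v'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemsparse}]
By Assumption \ref{assprior}, the conditional density of $u$ on $x^{+2j}$, given all its other values, is bounded by $C$. Since $Q\not\equiv0$, the set $\{|Q|\le t\}$ has volume at most $Ct^{1/C}$ in the cube \cite{CW}. So, given $(u,Z)$ outside $x^{+2j}$, the site $x$ is a defect with probability at most $\eps^{1/C}$. Any $n$ sites include at least $n/C$ whose $2j$-neighbourhoods are disjoint. Successive conditioning proves the first claim.

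Suppose that $c^{+3\ell}$ contains no defect. By \eqref{nodefect} and \eqref{lip}, all sites of $c^{+2\ell}$ are regular, and each weak one satisfies $|Q_x(u)|\le2\lambda^{-C_1}$. By the same conditioning argument, $\lceil\lambda\rceil$ given sites all satisfy this inequality with probability at most $\lambda^{-C_1\lambda/C}$. There are at most $|c^{+2\ell}|(4r+1)^{D\lambda}$ possible chains. For a large $C_1$, chosen independently of $\ell$, the probability that such a chain exists is at most $\eps$.

Thus the event that $c$ is bad is contained in an event determined by $(u,Z)$ on $c^{+4\ell}$, whose conditional probability given all other variables is at most $\eps^{1/C}$. Any $n$ cells include at least $n/C$ whose $4\ell$-neighbourhoods are disjoint. This proves the second claim.
\end{proof}

\end{document}
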